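\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumpt}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}

\title{A Linear-Time Approximation Scheme for Regret Optimal Control in Fixed State Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an approximation scheme for minimising the worst-case dynamic regret of an unconstrained linear time-varying system with quadratic costs and pointwise ellipsoidally bounded disturbances. The semi-definite program of Didier, Sieber and Zeilinger approximates this problem within a factor of $2/\pi$. For every fixed state dimension, we replace this factor by $1/(1+\varepsilon)$, where $\varepsilon>0$ is arbitrary and the comparison is with all causal controllers, linear or not. The number of real arithmetic operations is linear in the horizon and polynomial in $1/\varepsilon$, and it grows exponentially with the square of the state dimension. No assumption on stability, stabilisability or conditioning is needed. The scheme extends to polytopic disturbance sets given by their vertices. Finally, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time regret bound improves on the constant $2/\pi$ when the state dimension is unbounded, and the dependence on $1/\varepsilon$ cannot be made polylogarithmic even for two states.
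\end{abstract}
\begin{IEEEkeywords}
Optimal control, robust control, time-varying systems, computational methods.
\end{IEEEkeywords}

\section{INTRODUCTION}
\IEEEPARstart{A}{linear} system with quadratic cost is traditionally controlled either for good average performance, as in $\mathcal{H}_2$-control, or for good worst-case performance, as in $\mathcal{H}_\infty$-control. Dynamic regret offers a third criterion. It charges a controller only for the cost in excess of what an input sequence chosen with hindsight would have paid. If the disturbances are bounded in energy, the smallest worst-case regret can be computed exactly \cite{goel,sabag,dsz}.

Physical disturbances are more often bounded at each time step. For ellipsoidal bounds of this kind, Didier, Sieber and Zeilinger \cite[Theorem~2]{dsz} synthesise a linear controller by a semi-definite program (SDP), and relate its value $\bar\gamma^*$ to the optimal regret $\rho^*$ by
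\begin{equation}\label{eq:old}
\tfrac{2}{\pi}\bar\gamma^*\le\rho^*\le\bar\gamma^*.
\end{equation}
Their argument applies the relaxation bound of Nesterov and Ye \cite{nesterov,ye} to each linear closed-loop map. It leaves room for a loss of $57\%$, and the number of variables in the SDP is quadratic in the horizon. Some loss is inherent in the method. Already with two states, the SDP value can exceed the optimum by $23\%$, and all linear controllers can be suboptimal, see Section~\ref{sec:ex}.

Dynamic programming on a grid avoids both the relaxation and the restriction to linear controllers, but it meets two obstacles. Without uniform stability, rounding errors can accumulate over the whole episode, so that the usual error bounds call for grids which grow with the horizon. Moreover, the errors have to be small relative to $\rho^*$, which can be tiny compared with the cost itself. This paper removes both obstacles.

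\textit{Contributions.} In Section~\ref{sec:main}, for an unconstrained system with $n$ states, $m$ inputs, $r$ disturbances and horizon $T$, we construct a deterministic controller and a bound $\gamma_\varepsilon$ on its regret such that
\[
\tfrac{1}{1+\varepsilon}\gamma_\varepsilon\le\rho^*\le\gamma_\varepsilon .
\]
Here $\rho^*$ is the optimum over all causal controllers. The synthesis takes $T(m+r)^{O(1)}(2^n/\varepsilon)^{O(n)}$ real arithmetic operations, whatever the values of the system and cost matrices. The main tool is a decomposition of an arbitrary time-varying contraction into scalar integrators, each of which can be tracked on a grid whose size is independent of $T$. Section~\ref{sec:ext} treats polytopes given by their vertices, for which \cite{dsz} gives no approximation factor. It also shows that, unless $\mathrm P=\mathrm{NP}$, a bound of this quality cannot be computed in time polynomial in $n$, nor in time polynomial in $\log(1/\varepsilon)$.

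\textit{Related Work.} To our knowledge, \eqref{eq:old} is the best published approximation guarantee for this problem. It is extended to weighted regret in \cite{dz}, where the factor is divided by the condition number of the weight. Safety constraints are studied in \cite{dsz,martin} and distributional uncertainty in \cite{fb}. For a disturbance attenuation cost with stagewise bounds, \cite{mr} derives a nonlinear feedback by re-optimising multipliers online. Regret optimal control of systems which are finite to begin with is solved by dynamic programming in \cite{ps}, and approximation schemes for stochastic dynamic programs with a scalar state are given in \cite{hn}.

Several of our ingredients are classical. These are the completion of squares which turns regret into a prediction error, see \cite{goel,sabag}, information states for minimax problems \cite{bb}, orthogonal realisations of time-varying systems \cite{dv}, and random rounding as used in Markov chain approximations \cite{kd} and approximate counting \cite{morris}. For $n=1$, the splitting of time in Lemma~\ref{lem:modes} is the blocking technique for Hardy inequalities \cite{ge}. The hardness of the constant $2/\pi$ is inherited from \cite{brs}.

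\textit{Notation.} We write $\norm{\cdot}$ for the Euclidean norm and for the matrix norm it induces, and $\Id$ for the identity. Bold letters denote stacked sequences, and $[v]_i$ is the $i$-th entry of $v$. A random sign is uniform on $\{-1,1\}$, and $a\wedge b=\min\{a,b\}$. An \emph{operation} is an exact addition, subtraction, multiplication, division, square root or comparison of real numbers, or a table access. The constants in $O(\cdot)$ are absolute.

\section{PROBLEM FORMULATION}
Consider the system and cost
\begin{equation}\label{eq:sys}
x_{k+1}=A_kx_k+B_ku_k+E_kw_k,\qquad
J(x_0,\mathbf u,\bw)=\sum_{k=0}^{T}\big(x_k^\top Q_kx_k+u_k^\top R_ku_k\big),
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^m$, $w_k\in\R^r$, $Q_k\succeq0$ and $R_k\succ0$. All matrices are known and the state is measured. There are no constraints on states or inputs.

\begin{assumpt}\label{ass}
For a known $P\succ0$, we have $w_k\in\W=\{w\in\R^r\mid w^\top Pw\le1\}$ for $k=0,\dots,T-1$.
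\end{assumpt}

We absorb the inverse of a Cholesky factor of $P$ into $E_k$, so that $\W$ is the unit ball. A \emph{causal controller} is any family of maps $(x_0,w_0,\dots,w_{k-1})\mapsto u_k$. With the non-causal cost $J^*(x_0,\bw)=\min_{\mathbf u}J(x_0,\mathbf u,\bw)$, the regret and its optimal value are
\begin{equation}\label{eq:prob}
\textup{Regret}=J(x_0,\mathbf u,\bw)-J^*(x_0,\bw),\qquad
\rho^*=\inf_{\text{causal}}\ \sup_{\bw\in\W^T}\textup{Regret}.
\end{equation}
The input $u_T$ affects no state, and we set it to zero throughout.

\section{REGRET OPTIMAL CONTROL VIA FINITE-STATE APPROXIMATION}\label{sec:main}
Section~\ref{sec:nc} writes the regret as an additive cost for an $n$-dimensional auxiliary system. Section~\ref{sec:modes} decomposes this system into scalar modes and bounds their ranges in terms of $\rho^*$. The modes are quantised in Section~\ref{sec:fin}, and the controller is obtained from a finite game in Section~\ref{sec:ctrl}.

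\subsection{Optimal non-causal controller}\label{sec:nc}
Starting from $S_T=Q_T$, run the Riccati recursion
\[
H_k=R_k+B_k^\top S_{k+1}B_k,\quad K_k=H_k^{-1}B_k^\top S_{k+1}A_k,\quad
\bar A_k=A_k-B_kK_k,\quad S_k=Q_k+A_k^\top S_{k+1}\bar A_k .
\]
Factor $H_k=U_k^\top U_k$, put $\bar A_T=0$ and $v_T=0$, and define
\[
z_k=U_k(u_k+K_kx_k),\qquad C_k=-U_k^{-\top}B_k^\top,\qquad
v_k=S_{k+1}E_kw_k+\bar A_{k+1}^\top v_{k+1}.
\]
Choosing $\mathbf u$ causally is equivalent to choosing $\bz=(z_0,\dots,z_{T-1})$ causally. Next, starting from $X_{-1}=0$, compute for $k=0,\dots,T-1$ the thin QR factorisations
\begin{equation}\label{eq:qr}
\begin{bmatrix}X_{k-1}\bar A_k^\top\\ C_k\end{bmatrix}
=\begin{bmatrix}F_k^\top\\ G_k^\top\end{bmatrix}X_k,
\qquad F_kF_k^\top+G_kG_k^\top=\Id ,
\end{equation}
where $X_k\in\R^{n\times n}$ may be singular. Put $D_k=X_kS_{k+1}E_k$, $y_k=X_kv_k$, $F_T=0$ and $y_T=0$. Then
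\begin{equation}\label{eq:y}
y_k=D_kw_k+F_{k+1}^\top y_{k+1},\qquad F_0^\top y_0=0,\qquad
C_kv_k=G_k^\top y_k=:(L\bw)_k,
\end{equation}
which defines a linear map $L$. The auxiliary system and its stage cost are
\begin{equation}\label{eq:s}
\begin{gathered}
s_k=F_ks_{k-1}+g_k,\qquad g_k=G_kz_k-D_kw_k,\qquad s_{-1}=0,\\
\ell_k(z,w,s)=\norm z^2-\norm{D_kw}^2-2s^\top D_kw .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:form}
For all $x_0$, $\bz$ and $\bw$,
\[
\textup{Regret}=\norm{\bz-L\bw}^2=\sum_{k=0}^{T-1}\ell_k(z_k,w_k,s_k).
\]
\end{lemma}
\begin{proof}
Fix $\bw$ and let $J_k^*(x)$ be the non-causal cost-to-go. Backward induction and completion of squares give $J_k^*(x)=x^\top S_kx+2x^\top\bar A_k^\top v_k+\text{const}$ and
\[
x_k^\top Q_kx_k+u_k^\top R_ku_k+J_{k+1}^*(x_{k+1})-J_k^*(x_k)=\norm{z_k-C_kv_k}^2 .
\]
Summing over $k$ proves the first equality. For the second, let $\varphi_k=\norm{F_k^\top y_k}^2-2s_{k-1}^\top F_k^\top y_k$, so that $\varphi_0=\varphi_T=0$. By \eqref{eq:qr}--\eqref{eq:s},
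\[
\varphi_k+\norm{z_k-G_k^\top y_k}^2
=\norm{z_k}^2+\norm{y_k}^2-2(s_k+D_kw_k)^\top y_k
=\ell_k(z_k,w_k,s_k)+\varphi_{k+1},
\]
and we sum again.
\end{proof}
Thus the non-causal controller plays $\bz=L\bw$, and $\rho^*$ does not depend on $x_0$.

\subsection{Decomposition into scalar modes}\label{sec:modes}
Write $\Psi(t,k)=F_t\cdots F_{k+1}$ for $t>k$ and $\Psi(k,k)=\Id$. By \eqref{eq:qr}, $\norm{F_k}\le1$. However, $\Psi$ need not decay, and its slow and fast directions may change arbitrarily over time.

A \emph{mode} $i$ consists of an integer interval $[a_i,b_i]$ and vectors $e_{i,k},\theta_{i,k}\in\R^n$, $k\in[a_i,b_i]$, with
\begin{equation}\label{eq:mode}
e_{i,k}=F_ke_{i,k-1},\qquad \theta_{i,k-1}=F_k^\top\theta_{i,k}\qquad(a_i<k\le b_i).
\end{equation}
On its interval, $\theta_{i,k}^\top s_k$ is a pure integrator with input $\theta_{i,k}^\top g_k$. We abbreviate $e_i=e_{i,a_i}$ and $\theta_i=\theta_{i,b_i}$. For a set $\M$ of modes, $\M_k$ denotes those whose interval contains $k$.

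\begin{lemma}\label{lem:modes}
Let $\kappa=24^n$. For any $F_1,\dots,F_{T-1}\in\R^{n\times n}$ of norm at most one, there are a set $\M$ of modes and an entrywise nonnegative matrix $\Gamma\in\R^{\M\times\M}$ with the following properties.
\begin{enumerate}
\item The set $\M$ splits into $n$ classes, and the intervals of each class partition $\{0,\dots,T-1\}$. Moreover, $\norm{e_i}=1$ and $\norm{\theta_i}\le\kappa$.
\item For $i,j\in\M_k$, the product $\theta_{j,k}^\top e_{i,k}$ is one if $i=j$ and zero otherwise. Hence $\sum_{i\in\M_k}e_{i,k}\theta_{i,k}^\top=\Id$.
\item We have $\norm\Gamma\le\kappa$, and $|\theta_j^\top\Psi(b_j,a_i)e_i|\le\Gamma_{ji}$ whenever $a_i\le b_j$.
\item The modes and a representation of $\Gamma$ can be computed in $O(Tn^{O(1)})$ operations. So can $\Gamma v$, $\Gamma^\top v$ and $(\Id-\Gamma/N)^{-1}v$, for any vector $v$ and any $N>\kappa$.
\end{enumerate}
\end{lemma}
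\begin{proof}
We use induction on $n$, for all horizons at once, and add the claims
\begin{equation}\label{eq:ind}
\sum_{i\in\M}\norm{\Psi(T-1,a_i)e_i}\le4^n-1,\qquad
\sum_{j\in\M}\norm{\Psi(b_j,0)^\top\theta_j}\le6^n-1 .
\end{equation}
For $n=0$ take $\M=\emptyset$. For $n\ge1$, let $t_1=0$ and let $t_{p+1}$ be the first $t\in(t_p,T)$ with $\norm{\Psi(t,t_p)}<1/2$. If there is none, put $t_{p+1}=T$ and stop. We call $[t_p,t_{p+1}-1]$ the $p$-th epoch. For epochs $p\le p'$,
\begin{equation}\label{eq:decay}
\norm{\Psi(t_{p'},t_p)}\le2^{-(p'-p)}.
\end{equation}

\emph{Modes of one epoch.} Let $[a,b]$ be an epoch. There is a unit vector $e$ with $\norm{\Psi(b,a)e}\ge1/2$. Define the \emph{leading mode} of the epoch on $[a,b]$ by
\[
\bar e_k=\Psi(k,a)e,\qquad
\bar\theta_k=\Psi(b,k)^\top\bar e_b/\norm{\bar e_b}^2 .
\]
Then $\bar\theta_k^\top\bar e_k=1$, $\norm{\bar e_k}\le1$ and $\norm{\bar\theta_k}\le2$. The projections $\Pi_k=\Id-\bar e_k\bar\theta_k^\top$ have rank $n-1$ and norm at most $3$, and $\Pi_kF_k=F_k\Pi_{k-1}$ for $a<k\le b$. Hence $F_k$ restricts to a map of norm at most one from the range of $\Pi_{k-1}$ to the range of $\Pi_k$.

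Apply the induction hypothesis on $[a,b]$ to these restrictions, written in orthonormal bases. This gives modes $(e_{i,k},\theta'_{i,k})$ in the ranges of the $\Pi_k$ and a matrix $\Gamma'$. Put $\theta_{i,k}=\Pi_k^\top\theta'_{i,k}$. Since $\Pi_kF_k=F_k\Pi_{k-1}$, the pairs $(e_{i,k},\theta_{i,k})$ satisfy \eqref{eq:mode}. We call them the \emph{inner modes}. The leading modes of all epochs form one class, and the inner modes form the other $n-1$. Property 1) follows from $\norm{\Pi_k}\le3$. Property 2) follows from $\Pi_k\bar e_k=0$, $\bar\theta_k^\top\Pi_k=0$ and $\Pi_ke_{i,k}=e_{i,k}$ for inner modes.

\emph{Sums over epochs.} For every mode $i$ of the epoch $[a,b]$, let $\omega_i=\norm{\Psi(b,a_i)e_i}$ and $\tilde\omega_i=\norm{\Psi(b_i,a)^\top\theta_i}$. By \eqref{eq:ind} in dimension $n-1$, the sums over the modes of this epoch satisfy
\begin{equation}\label{eq:om}
\sum_i\omega_i\le4^{n-1},\qquad
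\sum_i\tilde\omega_i\le2+3(6^{n-1}-1)\le3\cdot6^{n-1}.
\end{equation}
By \eqref{eq:decay}, $\sum_p\norm{\Psi(T-1,t_{p+1}-1)}\le3$ and $\sum_p\norm{\Psi(t_p,0)}\le2$. The two sums in \eqref{eq:ind} are therefore at most $3\cdot4^{n-1}\le4^n-1$ and $4+6(6^{n-1}-1)\le6^n-1$.

\emph{The matrix $\Gamma$.} Order the modes by epoch and let $\Gamma$ be block lower triangular. The diagonal block of an epoch is $\operatorname{blkdiag}(1,\Gamma')$. It satisfies the entrywise bound in 3), because within the epoch $\Psi$ preserves the splitting into the span of $\bar e_k$ and the range of $\Pi_k$. For $i$ in epoch $p$ and $j$ in epoch $p'>p$, put
\[
\Gamma_{ji}=2^{-(p'-p-1)}\tilde\omega_j\omega_i .
\]
This is a valid bound by \eqref{eq:decay}. If $p'<p$, then $a_i>b_j$ and nothing is required. Summing the norms of the block diagonals and using \eqref{eq:om} gives
\[
\norm\Gamma\le24^{n-1}+2\cdot4^{n-1}\cdot3\cdot6^{n-1}\le24^n .
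\]

\emph{Operation count.} Symmetric Gaussian elimination on $\Id/4-\Psi^\top\Psi$ either certifies $\norm\Psi<1/2$ or returns a unit vector $e$ with $\norm{\Psi e}\ge1/2$. The epochs, modes and weights $\omega_i,\tilde\omega_i$ thus require a constant number of forward and backward passes at each of the $n$ levels of the recursion. For $j$ in epoch $p$, the earlier epochs contribute $\tilde\omega_j\lambda_p$ to $[\Gamma v]_j$, where $\lambda_1=0$ and $\lambda_{p+1}=\lambda_p/2+\sum_{i\text{ in epoch }p}\omega_i[v]_i$. The diagonal blocks are handled recursively. The same running sum implements block forward substitution for $\Id-\Gamma/N$, and its time reversal yields $\Gamma^\top v$.
\end{proof}

From the modes we compute, in this order, the vectors $\beta$, $c$ and $\alpha$ with entries
\begin{equation}\label{eq:abc}
\beta_i=\sum_{k=a_i}^{b_i}\norm{D_k^\top e_{i,k}},\qquad
c_k=\sum_{i\in\M_k}\norm{G_k^\top\theta_{i,k}}\,[\Gamma^\top\beta]_i,\qquad
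\alpha_i=\sum_{k=a_i}^{b_i}\big(c_k\norm{G_k^\top\theta_{i,k}}+\norm{D_k^\top\theta_{i,k}}\big).
\end{equation}
They measure the effect of a mode on the cost, the size of a useful input, and the total distance a mode can travel. The next lemma bounds all three by the optimal regret, with no factor depending on $T$.

\begin{lemma}\label{lem:size}
For all $\bw\in\W^T$ and all $k$, $\norm{(L\bw)_k}\le c_k$. Furthermore,
\[
\norm\beta\le\sqrt{n\rho^*},\qquad
\norm c\le\sqrt n\,\kappa^2\norm\beta,\qquad
\norm\alpha\le2\sqrt n\,\kappa\norm c .
\]
\end{lemma}
\begin{proof}
\emph{Bounds involving $c$.} By \eqref{eq:y}, $y_k=\sum_{t\ge k}\Psi(t,k)^\top D_tw_t$. For $i\in\M_k$, Lemma~\ref{lem:modes} gives
\[
|e_{i,k}^\top y_k|
=\Big|\sum_{t\ge k}\sum_{j\in\M_t}(w_t^\top D_t^\top e_{j,t})\,\theta_j^\top\Psi(b_j,a_i)e_i\Big|
\le[\Gamma^\top\beta]_i .
\]
As $(L\bw)_k=\sum_{i\in\M_k}G_k^\top\theta_{i,k}\,e_{i,k}^\top y_k$, the first claim follows. By \eqref{eq:qr} and \eqref{eq:mode},
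\begin{equation}\label{eq:tel}
\sum_{k=a_i}^{b_i}\norm{G_k^\top\theta_{i,k}}^2
=\sum_{k=a_i}^{b_i}\big(\norm{\theta_{i,k}}^2-\norm{F_k^\top\theta_{i,k}}^2\big)
\le\norm{\theta_i}^2\le\kappa^2 .
\end{equation}
The Cauchy--Schwarz inequality now yields $\norm c^2\le n\kappa^2\norm{\Gamma^\top\beta}^2\le n\kappa^4\norm\beta^2$.

\emph{Bound on $\beta$.} Fix one class. For each of its modes $i$, choose $\bw^i\in\W^T$ supported on $[a_i,b_i]$ with $e_{i,k}^\top D_kw_k^i=\norm{D_k^\top e_{i,k}}$ there. Let $y_k^i$ be the corresponding solution of \eqref{eq:y}. Then $e_i^\top y^i_{a_i}=\beta_i$, and $y_{k-1}^i=F_k^\top y_k^i$ for $1\le k\le a_i$. Together with $F_0^\top y_0^i=0$, this gives
\[
\sum_{k\le a_i}\norm{(L\bw^i)_k}^2
=\sum_{k\le a_i}\big(\norm{y_k^i}^2-\norm{F_k^\top y_k^i}^2\big)
=\norm{y_{a_i}^i}^2\ge\beta_i^2 .
\]
Apply any causal controller to $\bw=\sum_i\sigma_i\bw^i\in\W^T$, where the $\sigma_i$ are independent random signs. For $k\le a_i$, the input $z_k$ is independent of $\sigma_i$, so $\Ex[\sigma_i(z_k-(L\bw)_k)]=-(L\bw^i)_k$. By Bessel's inequality,
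\[
\Ex\norm{\bz-L\bw}^2\ge\sum_k\sum_{i:\,a_i\ge k}\norm{(L\bw^i)_k}^2\ge\sum_i\beta_i^2 .
\]
Each of the $n$ classes therefore contributes at most $\rho^*$ to $\norm\beta^2$.

\emph{Bound on $\alpha$.} Write $\alpha=\alpha'+\alpha''$ according to the two terms in \eqref{eq:abc}. By \eqref{eq:tel}, $(\alpha_i')^2\le\kappa^2\sum_{k=a_i}^{b_i}c_k^2$, so $\norm{\alpha'}\le\sqrt n\kappa\norm c$. For $\alpha''$, choose $\bw^i$ as above with $\theta_{i,k}$ in place of $e_{i,k}$, and run \eqref{eq:s} with $\bz=0$ and $\bw=\bw^i$. Then $\theta_i^\top s_{b_i}=-\alpha_i''$. The stage cost equals $\norm{s_k}^2-\norm{F_ks_{k-1}}^2$ and vanishes for $k>b_i$. Lemma~\ref{lem:form} thus gives $\norm{L\bw^i}^2\ge\norm{s_{b_i}}^2\ge(\alpha_i''/\kappa)^2$. Within one class,
\[
\sum_i\norm{L\bw^i}^2=\Ex\Big\lVert L\sum_i\sigma_i\bw^i\Big\rVert^2\le\norm c^2 .
\]
Hence $\norm{\alpha''}\le\sqrt n\kappa\norm c$ as well.
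\end{proof}

\subsection{Finite-state model}\label{sec:fin}
Fix an integer $N\ge4\kappa^2$ and let $h$ solve $Nh=\Gamma(\alpha+h)$. Since $h=\sum_{p\ge1}(\Gamma/N)^p\alpha$, its entries are nonnegative and
\begin{equation}\label{eq:h}
\norm h\le2\kappa\norm\alpha/N\le\norm\alpha/\sqrt N .
\end{equation}
Every mode $i$ receives two registers. The first holds its initial value $\mu_i\in h_i\{-N,\dots,N\}$, and the second is a counter $\nu_{i,k}\in(\alpha_i/N)\{-N,\dots,N\}$. They represent the estimate
\[
\hat s_k=\sum_{i\in\M_k}(\mu_i+\nu_{i,k})\,e_{i,k},\qquad \hat s_{-1}=0 .
\]
Given $(z_k,w_k)$, the registers are updated at time $k$ in two steps.
\begin{enumerate}
\item For each mode with $a_i=k$, let $\mu_i$ be a point of its grid nearest to $\theta_{i,k}^\top F_k\hat s_{k-1}$, and put $\nu_{i,k-1}=0$.
\item For each $i\in\M_k$, project $\nu_{i,k-1}+\theta_{i,k}^\top g_k$ onto $[-\alpha_i,\alpha_i]$. Obtain $\nu_{i,k}$ by rounding the result to one of the two adjacent grid points, with probabilities that preserve the mean and with fresh independent randomness.
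\end{enumerate}
Exactly one mode of each class is active at a time. The active registers are therefore described by a state $\xi_k\in\Xi=\{-N,\dots,N\}^{2n}$, with $\xi_{-1}=0$. The update defines transition probabilities $\Pr_k(\xi'\mid\xi,z,w)$, with at most $2^n$ possible successors $\xi'$.

\begin{lemma}\label{lem:track}
Let each pair $(z_k,w_k)$ be a function of $\xi_0,\dots,\xi_{k-1}$, with $\norm{z_k}\le c_k$ and $\norm{w_k}\le1$. Then
\[
\Big|\,\Ex\sum_{k=0}^{T-1}\ell_k(z_k,w_k,\hat s_k)-\Ex\norm{\bz-L\bw}^2\Big|
\le\eta:=\frac{4\kappa\norm\alpha\norm\beta}{\sqrt N}.
\]
\end{lemma}
\begin{proof}
\emph{Counters.} Let $\bar\nu_{i,k}=\sum_{t=a_i}^k\theta_{i,t}^\top g_t$ be the exact count. On every path, $\sum_{t=a_i}^{b_i}|\theta_{i,t}^\top g_t|\le\alpha_i$ by \eqref{eq:abc}. In particular $|\bar\nu_{i,k}|\le\alpha_i$, so the projection in step 2) does not increase the distance to $\bar\nu_{i,k}$. The projected value is within $|\theta_{i,k}^\top g_k|$ of the grid point $\nu_{i,k-1}$. The rounding error has conditional mean zero, and its conditional variance is at most the grid spacing times the distance to the grid. Consequently,
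\[
\Ex(\nu_{i,k}-\bar\nu_{i,k})^2\le\Ex(\nu_{i,k-1}-\bar\nu_{i,k-1})^2+\frac{\alpha_i}{N}\Ex|\theta_{i,k}^\top g_k| .
\]
Summing over $k$ shows that, however long the interval is,
\begin{equation}\label{eq:count}
\Ex|\nu_{i,k}-\bar\nu_{i,k}|\le\alpha_i/\sqrt N .
\end{equation}

\emph{Initial values.} Let $\delta_i=\mu_i-\theta_{i,a_i}^\top F_{a_i}\hat s_{a_i-1}$. For $i\in\M_k$, the coefficient $\theta_{i,k}^\top(\hat s_k-F_k\hat s_{k-1})$ equals $\nu_{i,k}-\nu_{i,k-1}$ if $a_i<k$, and $\delta_i+\nu_{i,k}$ if $a_i=k$. Likewise, $\theta_{i,k}^\top(s_k-F_ks_{k-1})=\bar\nu_{i,k}-\bar\nu_{i,k-1}$. Induction on $k$ gives
\begin{equation}\label{eq:unroll}
\hat s_k=\sum_{i:\,a_i\le k}(\delta_i+\nu_{i,k\wedge b_i})\Psi(k,a_i)e_i,\qquad
s_k=\sum_{i:\,a_i\le k}\bar\nu_{i,k\wedge b_i}\Psi(k,a_i)e_i .
\end{equation}
We claim that $|\delta_j|\le h_j$ on every path. Suppose that this holds for all modes starting before $a_j$. By \eqref{eq:unroll}, the number rounded to obtain $\mu_j$ has modulus at most $[\Gamma(h+\alpha)]_j=Nh_j$. It thus lies within the range of the grid, which proves the claim by induction.

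\emph{Cost.} By the claim, \eqref{eq:count} and \eqref{eq:unroll}, every $j\in\M_k$ satisfies
\[
\Ex|\theta_{j,k}^\top(\hat s_k-s_k)|\le[\Gamma(h+\alpha/\sqrt N)]_j .
\]
By Lemma~\ref{lem:form}, the quantity to be bounded is at most
\[
2\sum_k\sum_{j\in\M_k}\norm{D_k^\top e_{j,k}}\,\Ex|\theta_{j,k}^\top(\hat s_k-s_k)|
\le2\beta^\top\Gamma(h+\alpha/\sqrt N),
\]
which is at most $\eta$ by \eqref{eq:h}.
\end{proof}

\subsection{Near-optimal regret control}\label{sec:ctrl}
It remains to discretise the inputs and disturbances. Fix an orthonormal basis of the range of $G_k^\top$, which has dimension at most $n$. Let $\mathcal Z_k$ consist of the vectors in this range with norm at most $c_k$ and coordinates in $(c_k/N)\mathbb Z$. To \emph{quantise} $z_k$, project it onto the ball of radius $c_k$ in this range and round its coordinates towards zero. Define $\W_k$ and the quantisation of $w_k$ in the same way, using the range of $D_k^\top$ and radius one. Both sets have at most $(2N+1)^n$ elements. For any $\bz$ and any $\bw\in\W^T$, the quantised sequences $\hat\bz$ and $\hat\bw$ satisfy
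\begin{equation}\label{eq:quant}
\norm{\hat\bz-L\bw}\le\norm{\bz-L\bw}+\zeta,\qquad
\norm{L\bw-L\hat\bw}\le\zeta,\qquad\zeta:=\sqrt n\norm c/N .
\end{equation}
The first inequality holds because $(L\bw)_k$ lies in the ball onto which $z_k$ is projected. For the second, the projection leaves $D_kw_k$ unchanged, the rounding moves each disturbance by at most $\sqrt n/N$, and Lemma~\ref{lem:size} applies by linearity.

Starting from $V_T=0$, we solve the finite game
\begin{equation}\label{eq:dp}
V_k(\xi)=\min_{z\in\mathcal Z_k}\max_{w\in\W_k}
\Ex\big[\ell_k(z,w,\hat s_k)+V_{k+1}(\xi_k)\,\big|\,\xi_{k-1}=\xi,\ z_k=z,\ w_k=w\big]
\end{equation}
and store a minimiser $\pi_k(\xi)$ for each $\xi\in\Xi$. The controller draws no random numbers. Instead, it propagates a probability vector $p_k$ on $\Xi$, with $p_{-1}$ concentrated at $0$:
\begin{equation}\label{eq:ctrl}
u_k=-K_kx_k+U_k^{-1}\sum_{\xi}p_{k-1}(\xi)\pi_k(\xi),\qquad
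p_k(\xi')=\sum_\xi p_{k-1}(\xi)\Pr\nolimits_k\big(\xi'\mid\xi,\pi_k(\xi),\hat w_k\big).
\end{equation}
The quantised disturbance $\hat w_k$ is determined by $D_kw_k=X_kS_{k+1}(x_{k+1}-A_kx_k-B_ku_k)$, so state measurements suffice. We can now state the main result.

\begin{thrm}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\varepsilon\in(0,1]$, and put
\[
N=\lceil30n^2\kappa^4/\varepsilon\rceil^2,\qquad
\gamma_\varepsilon=\big(\sqrt{V_0(0)+\eta}+\zeta\big)^2 .
\]
The deterministic causal controller \eqref{eq:ctrl} achieves $\textup{Regret}\le\gamma_\varepsilon$ for all $x_0$ and all $\bw\in\W^T$, and
\begin{equation}\label{eq:new}
\frac{\gamma_\varepsilon}{1+\varepsilon}\le\rho^*\le\gamma_\varepsilon .
\end{equation}
The controller and $\gamma_\varepsilon$ can be computed in $T(m+r)^{O(1)}(2^n/\varepsilon)^{O(n)}$ operations. Each online step takes $(m+r)^{O(1)}(2^n/\varepsilon)^{O(n)}$ operations.
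\end{thrm}
\begin{proof}
\emph{Regret of the controller.} Fix $\bw\in\W^T$. Run the finite-state model with the disturbances $\hat\bw$ and the random inputs $\tilde z_k=\pi_k(\xi_{k-1})$. By \eqref{eq:dp}, its expected cost is at most $V_0(0)$. Lemma~\ref{lem:track} gives $\Ex\norm{\tilde\bz-L\hat\bw}^2\le V_0(0)+\eta$, so $\gamma_\varepsilon$ is well defined. The law of $\xi_k$ is $p_k$, and hence \eqref{eq:ctrl} applies $\bz=\Ex\tilde\bz$. By Jensen's inequality and \eqref{eq:quant},
\[
\norm{\bz-L\bw}\le\norm{\Ex\tilde\bz-L\hat\bw}+\zeta\le\sqrt{\gamma_\varepsilon}.
\]
By Lemma~\ref{lem:form}, this is the claimed regret bound, and it implies $\rho^*\le\gamma_\varepsilon$.

\emph{Comparison with all causal controllers.} Take any causal controller with worst-case regret $\rho<\infty$. Let it play the finite game with its inputs quantised, against the adversary who answers each pair $(\xi,z)$ with a maximiser in \eqref{eq:dp}. Backward induction shows that every history-dependent strategy has expected cost at least $V_0(0)$ against this adversary. On the other hand, \eqref{eq:quant} gives $\norm{\hat\bz-L\bw}\le\sqrt\rho+\zeta$ on every path. Applying Lemma~\ref{lem:track} and taking the infimum over controllers, we obtain
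\[
V_0(0)\le(\sqrt{\rho^*}+\zeta)^2+\eta .
\]
Lemma~\ref{lem:size} yields $\eta\le8n^2\kappa^4\rho^*/\sqrt N$ and $\zeta\le n^{3/2}\kappa^2\sqrt{\rho^*}/N$. If $\rho^*=0$, it follows that $\gamma_\varepsilon=0$. Otherwise,
\[
\sqrt{\gamma_\varepsilon}\le\sqrt{(\sqrt{\rho^*}+\zeta)^2+2\eta}+\zeta
\le\sqrt{\rho^*}+2\zeta+\frac{\eta}{\sqrt{\rho^*}}
\le\Big(1+\frac{10n^2\kappa^4}{\sqrt N}\Big)\sqrt{\rho^*}
\le\Big(1+\frac\varepsilon3\Big)\sqrt{\rho^*}.
\]
Since $(1+\varepsilon/3)^2\le1+\varepsilon$, this proves \eqref{eq:new}.

\emph{Operation count.} The matrices of Section~\ref{sec:nc}, the modes, the orthonormal bases and the vectors $\beta,c,\alpha,h$ take $T(n+m+r)^{O(1)}$ operations, by Lemma~\ref{lem:modes}. Each stage of \eqref{eq:dp} or \eqref{eq:ctrl} involves at most $2^n(2N+1)^{4n}$ transitions. Each transition is evaluated in $(n+m+r+N)^{O(1)}$ operations, with rounding done by comparisons. Finally, $N=2^{O(n)}/\varepsilon^2$.
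\end{proof}

The guarantee \eqref{eq:new} is stronger than \eqref{eq:old} for every $\varepsilon<\pi/2-1$. The dimension $(2N+1)^{2n}$ of the controller state depends on $n$ and $\varepsilon$ only.

\begin{remark}
Theorem~\ref{thm:main} is a complexity result. We have not optimised its constants, and the stated $N$ is far too large for practical use. The count refers to exact real arithmetic, and we make no claim about finite precision.
\end{remark}

\section{EXTENSIONS AND LIMITS OF THE SCHEME}\label{sec:ext}
We first replace the ellipsoid by a polytope. We then examine whether the dependence of Theorem~\ref{thm:main} on $n$ and $\varepsilon$ can be avoided.

\subsection{Polytopic disturbances}
The polytope in the next result need not be symmetric or full-dimensional, and it need not contain the origin.

\begin{corollary}\label{cor:poly}
Let $\W$ in \eqref{eq:prob} be the convex hull of $q$ given points, and let $\varepsilon\in(0,1]$. A deterministic causal controller and a bound $\gamma_\varepsilon$ on its regret satisfying \eqref{eq:new} can be computed in $T(m+r)^{O(1)}(2^nq/\varepsilon)^{O(n)}$ operations. Each online step takes $(m+r)^{O(1)}(2^nq/\varepsilon)^{O(n)}$ operations.
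\end{corollary}
\begin{proof}
By Lemma~\ref{lem:form}, only the polytope $D_k\W$ matters at time $k$. Let $d\le n$ be its dimension. By enumeration, find a $d$-simplex of maximal volume whose vertices are images of the given points. By Cramer's rule, all points of $D_k\W$ have barycentric coordinates in $[-1,1]$ with respect to this simplex. Take $d$ of these coordinates, subtract $1/(d+1)$ from each and divide by $2\sqrt n$. The resulting vector $w_k'$ ranges over a polytope which lies in the unit ball and contains the centred ball of radius $1/\chi$, where $\chi=4n^2$.

We have $D_kw_k=D_k(\bar w_k+Z_kw_k')$ for a known vector $\bar w_k$ and a known matrix $Z_k$. The known sequence $L\bar\bw$ can be absorbed into $\bz$. We may therefore take $w_k'$ as the disturbance, with $E_kZ_k$ in place of $E_k$. Scaling the test sequences by $1/\chi$ in the proof of Lemma~\ref{lem:size} gives $\norm\beta\le\chi\sqrt{n\rho^*}$. The other statements of Lemmas~\ref{lem:size} and~\ref{lem:track} concern the whole unit ball and are unchanged.

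In \eqref{eq:dp}, let $\W_k$ consist of the images of the $q$ points. Online, write $w_k'$ as a convex combination of these, again by enumerating simplices, and average the update of $p_k$ with the same weights. This amounts to drawing independent $\hat w_k\in\W_k$ with mean $w_k'$. Jensen's inequality and conditioning on $\hat\bw$ give
\[
\norm{\bz-L\bw'}^2\le\Ex\norm{\tilde\bz-L\hat\bw}^2\le V_0(0)+\eta .
\]
The rest of the proof of Theorem~\ref{thm:main} applies with $N$ multiplied by $\chi^4$.
\end{proof}

\subsection{Dependence on dimension and accuracy}
In this subsection, the data are rational and time is measured on a Turing machine. We use the following result of Bri\"et, Regev and Saket.

\begin{lemma}[{\cite[Theorem~1.3]{brs}}]\label{lem:brs}
For every constant $\delta>0$, it is NP-hard to approximate the norm of a real matrix, as a map from $\ell_2$ to $\ell_1$, within a factor greater than $\sqrt{2/\pi}+\delta$.
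\end{lemma}

Our instances are built from two systems with $Q_k=\Id$, $R_k=\Id$, $r=1$ and $\W=[-1,1]$. The first has $A_k=\Id$, $B_0=\Id$, $B_k=0$ for $k\ge1$, and $E_k=f_k/(T-k)$ for given $f_k\in\R^n$. Then $S_{k+1}=(T-k)\Id$ and $H_0=(T+1)\Id$. Only $u_0$ is useful, and Lemma~\ref{lem:form} gives
\begin{equation}\label{eq:g1}
(T+1)\,\textup{Regret}=\Big\lVert z'-\sum_{k=0}^{T-1}f_kw_k\Big\rVert^2,
\end{equation}
where the rescaled input $z'$ is chosen before any disturbance is seen. The second system is scalar, with $A_k=0$, $B_k=1$, $E_k=\lambda>0$ for $k\le T-2$ and $E_{T-1}=0$. Here $S_k=1$ and $H_k=2$. We place it in parallel with a scalar copy of the first, driven by the same disturbance. This yields a system with $n=m=2$ and, with inputs rescaled and useless ones set to zero,
\begin{equation}\label{eq:g2}
(T+1)\,\textup{Regret}=\Big(z'-\sum_{k=0}^{T-1}f_kw_k\Big)^2+\Lambda\sum_{k=0}^{T-2}(z_k'-w_k)^2,
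\qquad\Lambda=\frac{(T+1)\lambda^2}{2},
\end{equation}
where $z_k'$ may depend on $w_0,\dots,w_{k-1}$.

\begin{thrm}\label{thm:hard}
Consider problem \eqref{eq:prob} under Assumption~\ref{ass}, and suppose that $\mathrm P\ne\mathrm{NP}$.
\begin{enumerate}
\item If $n$ is part of the input, then for no constant $\delta>0$ can a number $\gamma$ with $(2/\pi+\delta)\gamma\le\rho^*\le\gamma$ be computed in polynomial time.
\item Even for $n=m=2$ and $r=1$, a number $\gamma_\varepsilon$ satisfying \eqref{eq:new} cannot be computed in time polynomial in the input length and $\log(1/\varepsilon)$.
\end{enumerate}
\end{thrm}
\begin{proof}
In \eqref{eq:g1}, the choice $z'=0$ is optimal by symmetry. Thus $(T+1)\rho^*$ is the squared $\ell_\infty\to\ell_2$ norm of the matrix with columns $f_k$, which is the squared $\ell_2\to\ell_1$ norm of its transpose. Lemma~\ref{lem:brs} proves 1).

For 2), consider \eqref{eq:g2} with positive integers $f_k$. Let $\sigma_k$ be independent random signs, and define
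\[
Y=\sum_{k=0}^{T-2}f_k\sigma_k,\qquad
\psi_k(t)=\Ex\Big(\Big|t+\sum_{j=k}^{T-2}f_j\sigma_j\Big|+f_{T-1}\Big)^2 .
\]
Take $w_k=\sigma_k$ for $k\le T-2$ and $w_{T-1}=\operatorname{sign}Y$, using a fresh random sign if $Y=0$. Then $Y+f_{T-1}w_{T-1}$ has mean zero and second moment $\psi_0(0)$. Every causal controller has $\Ex(z_k'-w_k)^2\ge1$ for $k\le T-2$. Hence $(T+1)\rho^*\ge\Lambda(T-1)+\psi_0(0)$.

Conversely, put $t_k=\sum_{j<k}f_jw_j$ and $\Delta_k=\frac12(\psi_{k+1}(t_k+f_k)-\psi_{k+1}(t_k-f_k))$. Play $z'=0$ and $z_k'=\Delta_k/(2\Lambda)$. The first term of \eqref{eq:g2} is then at most $\psi_{T-1}(t_{T-1})$. Since $\psi_{k+1}$ is convex and $|w_k|\le1$,
\[
\psi_{k+1}(t_{k+1})\le\psi_k(t_k)+\Delta_kw_k,\qquad
\Lambda(z_k'-w_k)^2+\Delta_kw_k\le\Lambda+\frac{\Delta_k^2}{4\Lambda}.
\]
Summing over $k$, we arrive at
\begin{equation}\label{eq:sand}
0\le(T+1)\rho^*-\Lambda(T-1)-\psi_0(0)\le\frac1{4\Lambda}\max_{\bw}\sum_{k=0}^{T-2}\Delta_k^2 .
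\end{equation}
Now let $f_{T-1}=1$, so that $\psi_0(0)=\sum_{k<T}f_k^2+2\Ex|Y|$. We have $|\Delta_k|\le(\sum_jf_j)^2$. We can therefore choose $\lambda$ and then $1/\varepsilon$, both with polynomially many bits, such that the right-hand side of \eqref{eq:sand} and $\varepsilon(T+1)\rho^*$ are less than $2^{-T}$. As $2\Ex|Y|$ is a multiple of $2^{2-T}$, the number $\gamma_\varepsilon$ determines $\Ex|Y|$ exactly.

The last step is a known one, cf.\ \cite{gnr}. Since $Y$ is an integer, $\Pr(Y=0)=\Ex|Y+\sigma|-\Ex|Y|$ for a further independent random sign $\sigma$. Two evaluations thus decide whether $f_0,\dots,f_{T-2}$ can be split into two parts of equal sum, which is the NP-complete partition problem \cite{gj}.
\end{proof}

Both statements concern the computation of the regret bound. They do not assert that a good controller without such a certificate is hard to find.

\section{NUMERICAL EXAMPLE}\label{sec:ex}
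We give two instances with $n=2$ which can be evaluated by hand. They show that the improvement over the SDP of \cite{dsz} is strict, first for the bound and then for the controller.

Take \eqref{eq:g1} with $T=100$ and $f_k=[\cos(k\pi/T)\ \ \sin(k\pi/T)]^\top$. The vectors $\sum_kf_kw_k$ fill a regular $2T$-gon with side length $2$, so
\[
101\rho^*=\sin^{-2}(\pi/200)\approx4053 .
\]
The SDP value $\bar\gamma^*$ is at least the sum of its multipliers $\bar\lambda_0,\dots,\bar\lambda_{T-1}$. As $u_0$ does not depend on $\bw$, its matrix inequality implies
\[
\Big\lVert\sum_kf_kw_k\Big\rVert^2\le101\sum_k\bar\lambda_kw_k^2\qquad\text{for all }\bw\in\R^T .
\]
We add the two instances $w_k=[f_k]_1$ and $w_k=[f_k]_2$ and use $\sum_kf_kf_k^\top=50\,\Id$. This gives $101\bar\gamma^*\ge5000$. Hence $\bar\gamma^*>1.23\rho^*$, whereas $\gamma_\varepsilon\le(1+\varepsilon)\rho^*$.

Next, take \eqref{eq:g2} with $T=5$, $f_0=\dots=f_3=1$, $f_4=2$ and $\lambda=5$, so that $\Lambda=75$. Here $\psi_0(0)=14$, $\Delta_0=0$ and $|\Delta_k|\le2k+4$. By \eqref{eq:sand},
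\[
6\rho^*\le300+14+\tfrac{200}{300}<314.67 .
\]
To bound affine controllers from below, draw $(w_0,\dots,w_3)$ uniformly from the sign vectors with product $-1$, and let $w_4$ be the sign of their sum. These four variables are centred and pairwise uncorrelated, and their sum is $\pm2$. Every affine causal controller therefore has $\Ex(z_k'-w_k)^2\ge1$ for $k\le3$, and the first term of \eqref{eq:g2} has mean at least $16$. Its worst-case regret is thus at least $316/6$. For $\varepsilon\le0.004$, the controller of Theorem~\ref{thm:main} has a strictly smaller worst-case regret than every affine controller, and hence than every solution of the SDP.

\section{CONCLUSION}
For unconstrained linear time-varying systems with a fixed number of states, the optimal dynamic regret under pointwise ellipsoidal or vertex-described polytopic bounds can be attained and certified up to any factor $1+\varepsilon$. The number of real arithmetic operations is linear in the horizon and polynomial in $1/\varepsilon$, with no stability assumption. When the state dimension is unbounded, no polynomial-time bound improves on the constant $2/\pi$ of \cite{dsz} unless $\mathrm P=\mathrm{NP}$. It remains open whether the factor $2^{O(n^2)}$ in the operation count can be reduced to $2^{O(n\log n)}$, and whether a similar scheme exists under hard state and input constraints.

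\end{document}
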